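# Inference of graph limits from one individual's partial network

Claude

*Autonomous unpublished manuscript*

*Abstract:* An individual who knows her friends and their friends sees a small and biased part of a network. We determine when this view reveals the global structure, without assuming a block model, low rank or smoothness. The network has $n+1$ nodes and independent edges with arbitrary probabilities in $[0,p]$, where $p$ is bounded away from one. The individual links to each node with an unknown probability of at least $\kappa p$. The numbers $n,p$ and the constant $\kappa$ are known, and $d=np$. We prove that all but $o(n)$ such individuals can estimate the whole network in cut distance if and only if $d\gg n^{1/3}$. Every such individual can do so if and only if $d\ge n^{1/2-o(1)}$. Between these thresholds, every such individual can estimate the density of a fixed subgraph of maximum degree $\Delta$ if and only if $d\gg n^{1/2-1/(2\max\{\Delta,3\})}$. We also estimate all eigenvalues of the probability matrix at the minimax rate, up to the square root of a logarithm.

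*Key words and phrases:* Partial network, graph limit, sampling bias, subgraph density, number of communities.

## 1. Introduction

Many questions about a large network concern its global organization, such as the number of communities, their sizes, or the frequency of a small pattern. For a fully observed network these questions are well studied. Bickel and Sarkar (2016) and Lei (2016) tested the number of communities through extreme eigenvalues. Bickel et al. (2011) estimated subgraph densities. Klopp and Verzelen (2019) estimated the graph limit, or graphon, in cut distance. The graphon is the most general of these targets, since it determines all subgraph densities, normalized cut sizes and normalized eigenvalues (Lovász, 2012).

A member of a network usually knows only her surroundings. Han et al. (2024) formalized this through the partial network of depth two, which consists of the edges touching an individual or her friends. They recovered the communities of block models whose degrees are of larger order than $\sqrt n$. Zhu, Han and Yang (in press) tested and estimated the number of communities from the same data. They assume a dense stochastic block model and exact recovery of the labels, and leave sparse networks and more flexible models open. Related work imputes the unobserved edges after egocentric sampling (Li et al., 2023; Chan and Li, 2023; Sun and Zhang, 2026). For arbitrary graphs and matrices, Klusowski and Wu (2018) estimated subgraph counts and Bhattacharjee et al. (2021) estimated eigenvalues, both with known sampling probabilities.

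This paper asks how much of the global structure one individual can learn when no structural model is imposed. There are two obstacles. First, her friends are sampled with unknown and unequal probabilities, which reflect homophily and the friendship paradox (Feld, 1991). Second, when degrees are $o(\sqrt n)$, almost every node has no observed edge, so the network cannot be filled in node by node.

We assume that edges are independent with probabilities at most a known $p=d/n$, bounded away from one. An individual is called *eligible* if all her own link probabilities are at least $\kappa p$. Our results are as follows.

1. All but $o(n)$ eligible individuals can estimate the graphon of the entire network in polynomial time when $d\gg n^{1/3}$. No estimator achieves this otherwise (Theorem 2). Near the threshold, a view contains only about $n^{2/3}$ nodes.
2. A targeted individual may be one of the exceptions. For each fixed subgraph we find the exact threshold above which *every* eligible individual can estimate its density. It depends only on the maximum degree of the subgraph, and takes the values $n^{1/3},n^{3/8},n^{2/5},\ldots$ (Theorem 3).
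3. When $d\gg n^{1/3}$, every eligible individual can estimate all eigenvalues of the probability matrix with error of order $(nd)^{1/4}$, up to the square root of a logarithm. The order $(nd)^{1/4}$ cannot be improved (Theorem 1). This gives the number of communities in any low-rank model whose nonzero eigenvalues exceed twice the error bound.

The starting point is the decomposition of the view into two conditionally independent blocks by Zhu, Han and Yang. They add a statistic of one block to a statistic of the other. We form a matrix quotient of the two blocks, in which the sampling bias cancels.

Several ingredients are borrowed. Diagonal deletion for unbalanced matrices is used by Florescu and Perkins (2016) and Cai et al. (2021), and the bipartite detection threshold of the former already suggests the exponent $1/3$. Cancelling an unknown factor between two matrices is the matrix pencil idea (Hua and Sarkar, 1990). Truncated inverses are standard in skeleton and Nyström approximation (Goreinov et al., 1997; Chiu and Demanet, 2013; Nakatsukasa and Park, 2023). We also use the spectral regularity decomposition of Szegedy (2011) and moment matching as in Wu and Yang (2016). What is new is that the unknown bias can be removed for arbitrary probability matrices, together with the exact limits of doing so.

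Section 2 constructs the estimators and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. The proofs follow in the Supplementary Material.

**Notations.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a symmetric matrix $X$, the eigenvalues are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. The matrix $\operatorname{off}(X)$ has the diagonal of $X$ set to zero, and $X_+$ has the negative eigenvalues set to zero. The truncated inverse $X_\tau^{+}$ inverts the eigenvalues of modulus greater than $\tau$ and sets the others to zero. We write $x_n\gg y_n$ if $x_n/y_n\to\infty$.

## 2. Methodology

### 2.1 Setup: the partial network and the targets

Let $\mathcal P$ be a symmetric matrix indexed by $n+1$ nodes. Distinct nodes $i,j$ are joined independently with probability $\mathcal P_{ij}\le p$, and $A_{ij}$ is the indicator of this edge. There are no loops, so the diagonal of $\mathcal P$ does not affect the data.

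Fix an individual $o$ and label the other nodes $1,\dots,n$. Let $P$ be $\mathcal P$ with row and column $o$ removed, and put
$$W=P/p,\qquad w_i=\mathcal P_{oi}/p .$$
The friends of $o$ form the set $S$, of size $m$. The other nodes are called strangers. The *view* of $o$ consists of $S$ and the blocks
$$B_{11}=A_{SS},\qquad B_{12}=A_{SS^c}.$$
We use the scales
$$d=np,\qquad s=np^2,\qquad \nu=n^2p^3=d^3/n,\qquad \eta=\nu^{-1/4}(\log\nu)^{1/2}.$$
The first three bound the expected degree, the expected number of common neighbors of two nodes, and the expected number of triangles through $o$.

A symmetric matrix $X$ and a probability vector $\alpha$ define a step function on $[0,1]^2$, equal to $X_{ij}$ on a rectangle with sides $\alpha_i,\alpha_j$. The weights are uniform unless stated. The cut distance between two such functions is
$$\delta_\square(X,X')=\inf_\phi\sup_{I,I'\subset[0,1]}\Big|\int_{I\times I'}\{X(x,y)-X'(\phi(x),\phi(y))\}\,dx\,dy\Big|,$$
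where $\phi$ ranges over measure-preserving bijections. The density of a simple graph $F$ is
$$t(F,W)=n^{-|V(F)|}\sum_{\varphi:V(F)\to\{1,\dots,n\}}\ \prod_{uv\in E(F)}W_{\varphi(u)\varphi(v)}.$$
Our targets are the eigenvalues of $P$, the step function $W$, and the densities $t(F,W)$.

### 2.2 Motivation: a quotient of the two blocks

Suppose for a moment that $P=V\Lambda V^T$ has low rank, and that the rows $V_S$ of its eigenvector matrix have full column rank. Edges among friends carry information about $P_{SS}$. Common neighbors of friends carry information about $(P^2)_{SS}$. These matrices are
$$P_{SS}=V_S\Lambda V_S^T,\qquad (P^2)_{SS}=V_S\Lambda^2V_S^T .$$
The sampling bias distorts both through the same factor $V_S$. The nonzero eigenvalues of $(P_{SS})^{+}(P^2)_{SS}$ are therefore exactly those of $P$, whatever the bias.

The quotient also identifies the projection $VV^T$ on $S\times S$. Applied to the indicator of $S$, divided by $p$, this projection gives approximately $VV^Tw$. For a typical individual, $w$ resembles the other rows of $W$, so $VV^Tw\approx w$. She can thus estimate her own sampling probabilities and weight her friends by their inverses.

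For a general matrix, $w$ need not be close to any low-dimensional projection. We will show that averaging the inverse weights over many spectral scales still removes the bias.

### 2.3 Estimation algorithm

For $0<a\le1$, let $N(a)=2\lceil 9/a^2\rceil^{\lceil 1/a^2\rceil}$. Given a positive integer $\ell$, define
$$a_1=1/\ell,\qquad a_{j+1}=a_j^3/N(a_j),\qquad \theta_j=a_j^2. \tag{2.1}$$
Take the largest $\ell$ for which $\theta_\ell^5\ge\eta$, or $\ell=1$ if there is none. Then $\ell\to\infty$ as $\nu\to\infty$. Let $h(x)=1/\min\{1,\max\{\kappa,x\}\}$. The constants $C_1,C_3$ below depend only on $\kappa$ and are fixed in the proofs.

**Algorithm 1.** Estimation of the spectrum and the graphon.

1. *Common neighbors.* If $\nu>n^{1/11}$, set
$$Q_1=\operatorname{off}(B_{11}B_{11}^T+B_{12}B_{12}^T),\qquad Q_2=\operatorname{off}(B_{12}B_{12}^T).$$
Otherwise, join two friends whenever some stranger is adjacent to both and to no other friend. Delete all edges at vertices of degree above $4\nu$ in this graph, and let $Q_1=Q_2$ be the resulting adjacency matrix. In both cases put $H_k=\{(Q_k/\nu)_+\}^{1/2}$ for $k=1,2$.

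2. *Edges among friends.* Let $U$ collect the orthonormal eigenvectors of $H_2$ with eigenvalues above $2C_1\eta$, and let $u_i^T$ be its rows. Obtain $B^\circ$ from $B_{11}$ by zeroing the entries with $\|u_i\|\|u_j\|>s\eta/\log\nu$. Put
$$\widehat G=s^{-1}UU^TB^\circ UU^T.$$

3. *Quotient.* With $\tau=C_3\eta$, put $\widehat M=H_1\widehat G_\tau^{+}H_1$. Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_n$ be the eigenvalues of $d\widehat M$ together with $n-m$ zeros.

4. *Reweighting.* For $j\le\ell$ and $i\in S$, put
$$\widehat w^{(j)}=H_1(\widehat M^2+\theta_j^2I)^{-1}H_1\mathbf 1,\qquad \omega_i=\frac1\ell\sum_{j=1}^{\ell}h(\widehat w^{(j)}_i).$$
Let $\widehat W_o$ be the step function of $d\widehat G$ with weights proportional to $\omega_i$.

The algorithm runs in polynomial time. The estimator of $t(F,W)$ that works for every eligible individual is constructed in Section S6.

## 3. Asymptotic properties

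Fix $\kappa\in(0,1/2]$. Estimators may use $n$, $p=p_n$ and $\kappa$. Constants $c,C>0$ depend only on $\kappa$, and on $F$ when a subgraph is involved.

**Assumption 1.** *Edges are independent, all entries of $\mathcal P$ lie in $[0,p]$, and $0<p\le1-\kappa$.*

**Assumption 2.** *The individual $o$ is eligible, meaning that all entries in row $o$ of $\mathcal P$ are at least $\kappa p$.*

Assumption 2 corresponds to Condition 1 in the preprint version of Han et al. (2024). Some such condition is needed, since an individual learns nothing about a part of the network that is disconnected from her. The set of eligible individuals is denoted by $\mathcal E$.

**Theorem 1.** *(Spectrum)*

*(a) Under Assumptions 1 and 2, if $\nu\ge2$, then with probability at least $1-C/\nu$,*
$$\max_{k\le n}|\widehat\lambda_k-\lambda_k(P)|\le r_n:=C(nd)^{1/4}(\log\nu)^{1/2}.$$

*(b) Let $n\ge10$. For any estimator of the eigenvalues based on the view, there is a matrix satisfying Assumptions 1 and 2 under which the maximal error is at least $c\min\{d,(nd)^{1/4}\}$ with probability at least $0.4$.*

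The eigenvalues of $P$ lie in $[-d,d]$, and $r_n/d=C\eta\to0$ when $\nu\to\infty$. Part (a) immediately gives an estimator of the number of communities that uses no labels.

**Corollary 1.** *Let $K=\operatorname{rank}(P)$ and $\widehat K=\#\{k:|\widehat\lambda_k|>r_n\}$. On the event of Theorem 1(a), $\widehat K\le K$. Equality holds on this event if all nonzero eigenvalues of $P$ exceed $2r_n$ in modulus.*

The next theorem is the main result. For estimators $\widetilde W_o$, each based on the view of $o$ alone, define
$$\mathcal R_n(\varepsilon)=\sup_{\mathcal P}\ \frac1{n+1}\sum_{o\in\mathcal E}\mathbb P\{\delta_\square(\widetilde W_o,W)\ge\varepsilon\},$$
where the supremum is over all matrices satisfying Assumption 1. Here $W$ depends on $o$ only through the deletion of one node, which changes cut distances by $O(1/n)$.

**Theorem 2.** *(Graphon estimation by almost every eligible individual)*

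*(a) If $d\gg n^{1/3}$, Algorithm 1 satisfies $\mathcal R_n(\varepsilon)\to0$ for every $\varepsilon>0$.*

*(b) Otherwise there is $\varepsilon>0$ such that $\limsup_n\mathcal R_n(\varepsilon)\ge1/5$ for all estimators.*

In particular, suppose that all edge probabilities lie in $[\kappa p,p]$ and that $d\gg n^{1/3}$. Then almost every member of the network can separately estimate every graphon parameter that is continuous in cut distance.

An individual selected by an investigator need not be typical. Say that a target is *estimable by every eligible individual* if some estimator based on the view has error tending to zero in probability, uniformly over all $(\mathcal P,o)$ satisfying Assumptions 1 and 2.

**Theorem 3.** *(Subgraph densities) Let $F$ be a fixed simple graph with maximum degree $\Delta\ge1$, and let $D=\max\{\Delta,3\}$. Then $t(F,W)$ is estimable by every eligible individual if and only if*
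$$ns^{D}\to\infty,\qquad\text{that is,}\qquad d\gg n^{1/2-1/(2D)} .$$

**Corollary 2.** *The graphon $W$ is estimable in cut distance by every eligible individual if and only if $\liminf_n \log d/\log n\ge1/2$.*

Hence the exceptional individuals in Theorem 2 cannot be removed when $d=n^{\beta}$ with $1/3<\beta<1/2$. The quantity $ns^D$ is the scale of the number of strangers adjacent to $D$ friends when $s$ is small. An atypical individual cannot infer her own bias, and must learn about a vertex of degree $D$ in $F$ from these strangers.

## 4. Examples

**The average degree.** Take two equal communities, with $W$ equal to $1$ within the first and $1/2$ elsewhere. The average degree is asymptotic to $5d/8$. For an individual in the first community, the mean degree of her friends is asymptotic to $2d/3$. Inverse-degree weighting, as in respondent-driven sampling (Salganik and Heckathorn, 2004), gives $9d/14$ and is also inconsistent. Theorem 3, with $F$ a single edge, gives a consistent estimator when $d\gg n^{1/3}$.

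**Degree correction and mixed membership.** Let $P=\Theta\Pi B\Pi^T\Theta$, where $\Theta$ is diagonal with entries at least $c$, the membership matrix satisfies $\lambda_{K}(\Pi^T\Pi)\ge cn/K$, and the $K\times K$ matrix $B$ has smallest singular value at least $cp$. The nonzero eigenvalues of $P$ then have modulus at least $c^4d/K$. Under Assumptions 1 and 2, Corollary 1 gives $\mathbb P(\widehat K=K)\to1$ whenever $\nu\to\infty$ and $K\eta\to0$. In dense networks this allows $K=o(\sqrt{n/\log n})$. Zhu, Han and Yang allow $K=O(n^{1/6-\epsilon})$ under a different separation condition, stated for the rows of $B$.

**Cliques.** Theorem 3 gives the following thresholds.

| Subgraph | Condition for every eligible individual |
|---|---|
| Edge, triangle, 4-clique | $d\gg n^{1/3}$ |
| 5-clique | $d\gg n^{3/8}$ |
| 6-clique | $d\gg n^{2/5}$ |

## 5. Discussion

Under independent edges and a positivity condition on the observer, a typical depth-two view determines the graph limit exactly when $d\gg n^{1/3}$. Several questions remain. The bounds in Theorem 1 differ by $(\log\nu)^{1/2}$. Theorem 2 is a consistency result, and its regularity argument gives very slow convergence over the unrestricted class. The tuning constants have not been calibrated numerically. Deeper views, dependent edges and observers who cannot link to some communities are not treated.

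## Supplementary Material

### S1. Conventions and cited results

In Sections S2–S4 we may assume that $\nu$ exceeds a large constant. Then $n$ is large, and
$$d=(n\nu)^{1/3}\ge n^{1/3},\qquad s\le\sqrt\nu\le d,\qquad n^{-2}\le1/\nu .$$
For matrices, $O(\cdot)$ refers to the spectral norm.

Let $M=P/d$. Let $R$ be $p^{-1/2}$ times the rows of the $n\times n$ identity indexed by $S$, and let $J=I-pR^TR$ be the coordinate projection onto the strangers. Then
$$RM=P_{S\cdot}/\sqrt\nu,\qquad G:=RMR^T=P_{SS}/s=W_{SS}/d .$$
The rows of $M$ have norm at most $n^{-1/2}$, so $\|M\|_F\le1$. If $m\le2d$, then $\|RM\|_F^2\le2$ and $\|G\|_F\le2$.

We use four published results.

**(T1)** (Tropp, 2012, Theorem 1.6.) Let $X_i$ be independent centered $k_1\times k_2$ matrices with $\|X_i\|\le b$. Suppose that $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $v$. Then $\|\sum X_i\|\le C(\sqrt{vx}+bx)$ with probability at least $1-(k_1+k_2)e^{-x}$.

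**(T2)** (Tropp, 2008, Theorem 1.1.) Let $X$ be a symmetric $n\times n$ matrix with entries of modulus at most $b$ and row norms at most $\beta$. Let $S$ contain each index independently with probability at most $p$. With probability at least $1-n^{-2}$,
$$\|X_{SS}\|\le C\big(p\|X\|+\beta\sqrt{p\log n}+b\log n\big).$$
This form follows from the cited moment bound of order $2\log n$ by Markov's inequality, after enlarging $S$ to a sample with probability exactly $p$.

**(T3)** (Le et al., 2017, Theorem 1.1.) Consider a graph on $m$ vertices with independent edges of probability at most $b/m$. The following holds with probability at least $1-1/m$. If the edges at any set of at most $10m/b$ vertices are deleted, leaving maximum degree at most $b'$, then the new adjacency matrix is within $C(\sqrt b+\sqrt{b'})$ of the original expected adjacency matrix in spectral norm.

**(T4)** (Lovász, 2012, Lemmas 10.23 and 10.32.) On $[0,1]$-valued graphons, each $t(F,\cdot)$ is Lipschitz in $\delta_\square$. Conversely, for each $\varepsilon>0$ there is $k$ such that two graphons are within cut distance $\varepsilon$ if their densities differ by at most $1/k$ for all graphs with at most $k$ vertices.

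### S2. Four lemmas

Let $\delta=C_0\sqrt{\log n/d}$ with $C_0$ large. Then $\delta\le C\eta$. If $\nu>n^{1/11}$, this follows from $\log n\le11\log\nu$ and $d\ge\sqrt\nu$. Otherwise it follows from $d\ge n^{1/3}$ and $\eta\ge n^{-1/44}$.

Write $M=V\Lambda V^T+M_0$, where $\Lambda$ contains the eigenvalues of modulus greater than $\delta$, and put $Z=RV$. This split and the treatment of $M_0$ follow Bhattacharjee et al. (2021).

**Lemma 1.** *With probability at least $1-Cn^{-2}$, we have $\kappa d/2\le m\le2d$ and*
$$\tfrac\kappa2I\preceq Z^TZ\preceq(1+\tfrac\kappa2)I,\qquad V^TJV\succeq\tfrac\kappa2I,\qquad \|RM_0\|+\|RM_0R^T\|\le C\delta .$$

*Proof.* The bounds on $m$ follow from Chernoff's inequality. The rows $v_i^T$ of $V$ satisfy $\|\Lambda v_i\|\le n^{-1/2}$, hence $\|v_i\|^2\le1/(n\delta^2)$.

The matrix $Z^TZ=p^{-1}\sum_{i\in S}v_iv_i^T$ has expectation between $\kappa I$ and $I$. Apply (T1) with $b=v=1/(d\delta^2)$ and $x=4\log n$. The deviation is at most $\kappa/2$ if $C_0$ is large. Since $V^TJV=I-pZ^TZ$ and $p\le1-\kappa$, the second bound follows.

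The rows of $M_0$ have norm at most $n^{-1/2}$, and $\mathbb E(M_0R^TRM_0)\preceq\delta^2I$. Thus (T1) with $b=1/d$ and $v=\delta^2/d$ gives $\|RM_0\|^2\le C\delta^2$. Finally, $|v_i^T\Lambda v_j|\le1/(n\delta)$, so the entries of $M_0$ have modulus at most $2/(n\delta)$. By (T2),
$$\|RM_0R^T\|\le C\{\delta+\sqrt{\log n/d}+\log n/(d\delta)\}\le C\delta.\qquad\square$$

**Lemma 2.** *There is a constant $C_1\ge2$ with the following property. Condition on $S$ with $\kappa d/2\le m\le2d$. With probability at least $1-C/\nu$, there are $m\times n$ matrices $\Omega_1,\Omega_2$ with orthonormal rows such that*
$$\|H_1\Omega_1-RM\|\le C_1\eta,\qquad\|H_2\Omega_2-RMJ\|\le C_1\eta .$$

*Proof.* Put $J_1=I$ and $J_2=J$. It suffices to find, for $k=1,2$, a matrix $Y$ with
$$\|Y-RMJ_k\|\le C\eta,\qquad\|Q_k/\nu-YY^T\|\le C\eta^2. \tag{S1}$$
Indeed, taking the positive part at most doubles the second error. The inequality $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ for positive semidefinite matrices then gives $H_k=(YY^T)^{1/2}+O(\eta)$. We take $\Omega_k$ from the polar decomposition $Y=(YY^T)^{1/2}\Omega_k$.

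*Case $\nu>n^{1/11}$.* Here $\log n\le11\log\nu\le C\sqrt\nu$. Write $A_{S\cdot}J_k=X+E$, where $X$ is its conditional expectation. Thus $X=P_{S\cdot}J_k+O(p)$, the error coming from the absent loops. Let $\Pi$ be the projection onto the row space of $X$, and put $Y=(X+E\Pi)/\sqrt\nu$. Then
$$Q_k-\nu YY^T=\operatorname{off}(EE^T)-E\Pi E^T-\operatorname{diag}(XX^T+2EX^T). \tag{S2}$$
Each bound in this case fails with probability at most $Cn^{-2}$. All degrees are at most $2d$, so the last term of (S2) has norm at most $5s$.

Split $E$ into its entries $(i,y)$ with $i<y$ and those with $i>y$. Each part has independent entries. For any fixed projection $\Pi'$ of rank at most $m$, apply (T1) to each part with $b=1$ and $v=pm$. This gives
$$\|E\Pi'\|^2\le C(s\log n+\log^2n)\le C\sqrt\nu\log\nu. \tag{S3}$$
Taking $\Pi'=\Pi$ proves the first part of (S1) and bounds the middle term of (S2). Taking $\Pi'=I-J$ bounds the contribution of the columns in $S$ to $\operatorname{off}(EE^T)$.

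For $y\notin S$, let $z_y$ be column $y$ of $E$. The matrices $X_y=\operatorname{off}(z_yz_y^T)$ are independent and centered. Each $\mathbb EX_y^2$ is diagonal with entries at most $mp^2$, so $\|\sum_y\mathbb EX_y^2\|\le2\nu$. Also $\|X_y\|\le\|z_y\|^2\le m$ always, and $\|z_y\|^2\le C(s+\log n)$ except with probability $n^{-10}$, by Chernoff's inequality. Truncating $X_y$ to this event changes its mean by at most $n^{-9}$ and does not increase its second moment. Hence (T1) gives
$$\Big\|\sum_{y\notin S}X_y\Big\|\le C\{\sqrt{\nu\log n}+(s+\log n)\log n\}\le C\sqrt\nu\log\nu .$$
Dividing (S2) by $\nu$ proves (S1).

*Case $\nu\le n^{1/11}$.* Here $s=\nu^{2/3}n^{-1/3}\le\nu^{-3}$. A stranger $y$ has exactly the neighbors $i,j$ in $S$ with probability
$$\pi_y(ij)=P_{iy}P_{jy}\{1+O(s)\}.$$
These probabilities sum over pairs to at most $2s^2$. The pair produced by $y$, if any, can therefore be coupled to a Poisson process with intensity $\pi_y$, with failure probability at most $4s^4$. The strangers are independent, and the total failure probability is at most $4ns^4=4\nu^2s\le4/\nu$.

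In the Poisson version, the graph of Step 1 has independent edges. Their probabilities are at most $s$ and equal
$$1-\exp\Big\{-\sum_{y\notin S}\pi_y(ij)\Big\}=(PJP)_{ij}+O(s^2)=(P^2)_{ij}+O(s^2),$$
where we used $mp^2\le2s^2$. A degree exceeds $4\nu$ with probability at most $e^{-2\nu/3}$. By Markov's inequality, at most $5m/\nu$ degrees do so, except with probability $C/\nu$. Apply (T3) with $b=2\nu$ and $b'=4\nu$, noting that $m\ge\kappa\nu/2$. For $k=1,2$ we get
$$\|Q_k-(PJ_kP)_{SS}\|\le C(\sqrt\nu+ms^2+s)\le C\sqrt\nu .$$
Thus (S1) holds with $Y=RMJ_k$. $\square$

**Lemma 3.** *With probability at least $1-C/\nu$, $\|\widehat G-G\|\le C_2\eta$ for a constant $C_2$.*

*Proof.* Condition on $S$ and $B_{12}$ such that Lemma 1 and the bound for $H_2$ in Lemma 2 hold. This fixes $U$ and leaves the edges of $B_{11}$ independent with their original probabilities.

Let $k$ be the number of columns of $U$. The matrix $RMJ$ has at least $k$ singular values above $C_1\eta$, and squared Frobenius norm at most $2$. Hence $k\le\eta^{-2}$. Also $\|(I-UU^T)RMJ\|\le3C_1\eta$. Since
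$$RMJV=Z\Lambda(V^TJV)+O(\delta),$$
Lemma 1 gives $\|(I-UU^T)Z\Lambda\|\le C\eta$. As $G=Z\Lambda Z^T+O(\delta)$, we obtain
$$\|G-UU^TGUU^T\|\le C\eta. \tag{S4}$$

Put $b=s\eta/\log\nu$. Since $\sum_i\|u_i\|^2=k$, at most $k^2/b^2$ ordered pairs have $\|u_i\|\|u_j\|>b$. We bound their contribution in Frobenius norm. Using $p/s^2=1/\nu$ and $\nu\eta^4=\log^2\nu$,
$$s^{-1}\|\mathbb EB^\circ-P_{SS}\|\le\frac ps+\frac{pk}{sb}\le\frac1d+\frac{\log\nu}{\nu\eta^3}\le C\eta. \tag{S5}$$

The matrix $U^T(B^\circ-\mathbb EB^\circ)U$ is the sum over retained pairs $i<j$ of $(A_{ij}-P_{ij})(u_iu_j^T+u_ju_i^T)$. Each summand has norm at most $2b$. The variance is at most $2pk$, because
$$(u_iu_j^T+u_ju_i^T)^2\preceq2\|u_j\|^2u_iu_i^T+2\|u_i\|^2u_ju_j^T.$$
By (T1) with $x=2\log\nu$, the norm of the sum is at most $C(\sqrt{pk\log\nu}+b\log\nu)\le Cs\eta$, except with probability $2k/\nu^2\le C/\nu$. Combine this with (S4) and (S5). $\square$

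The next lemma is a symmetric version of the pseudoskeleton argument of Goreinov et al. (1997).

**Lemma 4.** *On the event of Lemma 1, let $\tau\ge\delta$. If $G'$ is symmetric, $\|G'-G\|\le\tau$ and $\|Y-RM\|\le\tau$, then $\|Y^T(G')_\tau^{+}Y-M\|\le C\tau$.*

*Proof.* Put $L=V(Z^TZ)^{-1}Z^T$, so that $\|L\|\le C$ and $LZ=V$. Up to errors $O(\tau)$, the matrices $G'$, $Y^T$ and $M$ equal $Z\Lambda Z^T$, $V\Lambda Z^T$ and $V\Lambda V^T$. Hence
$$Y^T=LG'+E,\qquad \|E\|\le C\tau,\qquad LG'L^T=M+O(\tau).$$
The matrix $\Gamma=(G')_\tau^{+}$ satisfies $\|\Gamma\|\le1/\tau$, $\|G'\Gamma\|\le1$ and $\|G'\Gamma G'-G'\|\le\tau$. Therefore
$$Y^T\Gamma Y=LG'\Gamma G'L^T+LG'\Gamma E^T+E\Gamma G'L^T+E\Gamma E^T=M+O(\tau).\qquad\square$$

### S3. Proof of Theorem 1(a)

Choose $C_3\ge\max\{C_1,C_2\}$ so that $C_3\eta\ge\delta$. Apply Lemma 4 with $G'=\widehat G$ and $Y=H_1\Omega_1$. With probability at least $1-C/\nu$,
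$$\|\Omega_1^T\widehat M\Omega_1-M\|\le C\eta. \tag{S6}$$
The eigenvalues of $\Omega_1^T\widehat M\Omega_1$ are those of $\widehat M$ together with $n-m$ zeros. Weyl's inequality and the identity $d\nu^{-1/4}=(nd)^{1/4}$ complete the proof. $\square$

### S4. Proof of Theorem 2(a)

We now use the full matrix, which does not depend on the individual. Put $\bar n=n+1$, $\mathcal W=\mathcal P/p$, $\mathcal M=\mathcal W/\bar n$ and $\|X\|_2=\|X\|_F/\bar n$. Let $\mathcal W_{>a}$ be the part of the spectral decomposition of $\mathcal W$ with eigenvalues of modulus greater than $a\bar n$.

**Lemma 5.** *For $0<a\le1$, the entries of $\mathcal W_{>a}$ have modulus at most $1/a$. The nodes can be partitioned into at most $N(a)$ cells, each contained in $\mathcal E$ or its complement, so that $\mathcal W_{>a}$ varies by at most $a$ on every product of two cells.*

*Proof.* Scale the eigenvectors by $\sqrt{\bar n}$ and write $(\mathcal W_{>a})_{ij}=\phi_i^T\Lambda_a\phi_j$, where $\Lambda_a$ holds the $r\le a^{-2}$ relevant eigenvalues of $\mathcal M$. The rows of $\mathcal M$ have norm at most $\bar n^{-1/2}$. So $\|\Lambda_a\phi_i\|\le1$ and $\|\phi_i\|\le1/a$, which proves the first claim.

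Cover the ball of radius $1/a$ in $\mathbb R^r$ by at most $(1+8/a^2)^r$ balls of radius $a/4$. Group the nodes by these balls and split each group according to $\mathcal E$. Changing one index within a cell changes the entry by at most $a/2$. $\square$

Let $f_j(x)=x^2/(x^2+\theta_j^2)$ and define the deterministic quantities
$$\mathcal U^{(j)}=f_j(\mathcal M)\mathcal W,\qquad g_{oi}=\frac1\ell\sum_{j=1}^\ell h(\mathcal U^{(j)}_{oi}).$$
The next lemma shows that the weights $g_{oi}$ remove the bias of most eligible individuals, although $g_{oi}$ need not be close to $1/\mathcal W_{oi}$.

**Lemma 6.** *For every set $T$ of nodes,*
$$\frac1{\bar n}\sum_{o\in\mathcal E}\Big|\frac1{\bar n}\sum_{i\in T}(\mathcal W_{oi}g_{oi}-1)\Big|\le C\ell^{-1/2}.$$

*Proof.* Fix $j$, and write $a=a_j$, $a'=a_{j+1}$ and $\mathcal U=\mathcal U^{(j)}$. Decompose $\mathcal W$ as the sum of
$$\mathcal W_1=\mathcal W_{>a},\qquad \mathcal W_2=\mathcal W_{>a'}-\mathcal W_{>a},\qquad \mathcal W_3=\mathcal W-\mathcal W_{>a'}.$$
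Put $e_j=\|\mathcal W_2\|_2$. The spectral ranges for different $j$ are disjoint, so $\sum_je_j^2\le1$. By (2.1), $1-f_j(x)\le a^2$ for $|x|>a$, and $f_j(x)\le a^2$ for $|x|\le a'$. Thus
$$\|\mathcal U-\mathcal W_1\|_2\le a^2+e_j. \tag{S7}$$

Let $\overline{\mathcal W}$ be the average of $\mathcal W$ over products of the cells in Lemma 5. Averaging has the form $X\mapsto\Pi X\Pi$ for a projection $\Pi$ of rank at most $N(a)$. It contracts $\|\cdot\|_2$, and $\|\Pi\mathcal W_3\Pi\|_2\le N(a)^{1/2}a'\le a$. Hence
$$\|\overline{\mathcal W}-\mathcal W_1\|_2\le2a+e_j. \tag{S8}$$

If $o\in\mathcal E$, the whole cell of $o$ is eligible. So $\overline{\mathcal W}_{oi}\in[\kappa,1]$ and $h(\overline{\mathcal W}_{oi})=1/\overline{\mathcal W}_{oi}$. On these rows we have, entry by entry,
$$\mathcal Wh(\mathcal U)-1=\mathcal W\{h(\mathcal U)-h(\overline{\mathcal W})\}+(\mathcal W_1+\mathcal W_2-\overline{\mathcal W})h(\overline{\mathcal W})+\mathcal W_3h(\overline{\mathcal W}).$$
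The function $h$ is bounded and Lipschitz. By (S7) and (S8), the first two terms contribute at most $C(a+e_j)$ to the average in the lemma. In the third term, $h(\overline{\mathcal W}_{oi})$ is constant as $i$ runs through a cell. Its contribution is therefore at most
$$\frac1{\kappa\bar n^2}\sum_{\text{cells }T'}\|\mathcal W_3\mathbf 1_{T\cap T'}\|_1\le\frac{N(a)a'}\kappa\le\frac a\kappa .$$
Now average over $j$, using $a_j\le1/\ell$ and $\ell^{-1}\sum_je_j\le\ell^{-1/2}$. $\square$

*Step 1: the computed weights approximate $g_{oi}$.* Fix an eligible $o$ and work on the event of Section S3. Put $Y=H_1\Omega_1$ and $\widetilde M=\Omega_1^T\widehat M\Omega_1$. Since $\Omega_1\Omega_1^T=I$, the resolvent identity and (S6) give
$$H_1(\widehat M^2+\theta_j^2I)^{-1}H_1=Y(\widetilde M^2+\theta_j^2I)^{-1}Y^T=Rf_j(M)R^T+O(\eta\theta_j^{-4}).$$
Let $\zeta=\mathbf 1_S/p-w$. Then $Rf_j(M)R^T\mathbf 1=\{f_j(M)(w+\zeta)\}_S$.

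We have $p\,\mathbb E\|M\zeta\|^2\le\|M\|_F^2\le1$ and $d\eta^2\ge\log\nu$. So $p\|M\zeta\|^2\le d\eta^2$ with probability tending to one. On this event, for all $j$,
$$\|\{f_j(M)\zeta\}_S\|\le\sqrt p\,\|RM\|\,\theta_j^{-2}\|M\zeta\|\le C\theta_j^{-2}\eta\sqrt d .$$

Pad $M$ and $w$ with zeros at $o$. Then $\|\mathcal M-M\|\le Cn^{-1/2}$, and $w$ differs from row $o$ of $\mathcal W$ in one entry. By the resolvent identity, $f_j(M)w$ is within Euclidean distance $C\theta_j^{-2}$ of row $o$ of the symmetric matrix $\mathcal U^{(j)}$.

Combine these bounds, using $\eta\sqrt d\ge1$ and $\theta_j^5\ge\eta$. With probability tending to one, uniformly in $\mathcal P$ and $o$,
$$\max_{j\le\ell}\|\widehat w^{(j)}-(\mathcal U^{(j)}_{o\cdot})_S\|\le C\eta^{1/5}\sqrt d,\qquad\text{so}\qquad \frac1d\sum_{i\in S}|\omega_i-g_{oi}|\le C\eta^{1/5}. \tag{S9}$$

*Step 2: every fixed set receives its correct weight.* Call a random quantity *negligible* if, for each $\varepsilon>0$, the probability that its modulus exceeds $\varepsilon$, summed over $o\in\mathcal E$ and divided by $\bar n$, tends to zero uniformly in $\mathcal P$.

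For a set $T$ chosen independently of $o$ and of the edges, the sum $d^{-1}\sum_{i\in S\cap T}g_{oi}$ has variance at most $C/d$. Its mean is $\bar n^{-1}\sum_{i\in T}\mathcal W_{oi}g_{oi}+O(1/n)$. By (S9), Lemma 6 and $\ell\to\infty$, uniformly in $T$,
$$\frac1d\sum_{i\in S\cap T}\omega_i-\frac{|T|}{\bar n}\quad\text{is negligible.} \tag{S10}$$

*Step 3: cut distance.* Fix $a\in(0,1)$ and take the partition of Lemma 5. Let $X$ be the average of $\mathcal W_{>a}$ over products of cells. Its entries have modulus at most $1/a$ and are within $a$ of those of $\mathcal W_{>a}$. In particular $\delta_\square(W,X)\le2a+o(1)$.

The matrix $\mathcal W-\mathcal W_{>a}$ has norm at most $a\bar n$, row norms at most $\sqrt{\bar n}$ and entries of modulus at most $2/a$. By (T2) and Lemma 3, with probability tending to one,
$$\|d\widehat G-(\mathcal W_{>a})_{SS}\|\le\{Ca+o(1)\}d .$$
The normalized weights $\alpha_i=\omega_i/\sum_k\omega_k$ are at most $C/d$. The step function of a matrix $E$ with these weights has cut norm at most $\|E\|\sum_i\alpha_i^2\le C\|E\|/d$. So $\widehat W_o$ is within $Ca+o(1)$ of $X_{SS}$ with weights $\alpha$.

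This last step function and $X$ come from the same matrix indexed by cells, with different cell weights. Their cut distance is at most $2/a$ times the $\ell_1$ distance between the cell weights. That distance is negligible, by (S10) applied to the at most $N(a)$ cells. Thus $\delta_\square(\widehat W_o,W)$ is at most $Ca$ plus a negligible quantity. Since $a$ is arbitrary, the proof is complete. $\square$

### S5. Proofs of Theorems 1(b) and 2(b)

Fix a set $T$ of $\lfloor n/2\rfloor$ nodes. Let $\sigma_i$ be independent uniform signs on $T$ and zero elsewhere. Put $p_0=3p/4$ and $\lambda=a\min\{1,\nu^{-1/4}\}$, where $a\le1/4$ is a small constant. We compare
$$\mathcal P^0=p_0\mathbf 1\mathbf 1^T\qquad\text{and}\qquad\mathcal P^\sigma=\mathcal P^0+p\lambda\sigma\sigma^T .$$
All entries lie in $[p/2,p]$, so every individual is eligible.

For $o\notin T$, the set $S$ has the same law in both models and is independent of $\sigma$. Condition on $S$ with $m\le100d$, which has probability at least $0.99$. Let $\sigma'$ be an independent copy of $\sigma$, and put $\epsilon_i=\sigma_i\sigma_i'$ and
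$$X=\sum_{i\in S}\epsilon_i,\qquad X'=\sum_{i\notin S}\epsilon_i,\qquad\beta=\frac{p^2\lambda^2}{p_0(1-p_0)}\le6p\lambda^2 .$$
The chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\prod_{i<j:\ \{i,j\}\cap S\ne\emptyset}(1+\beta\epsilon_i\epsilon_j)\le\mathbb Ee^{\beta X^2/2+\beta XX'}\le\mathbb Ee^{(\beta+n\beta^2)X^2/2}\le\{1-m(\beta+n\beta^2)\}^{-1/2}.$$
The last two steps use that $X'$ and $X$ are independent and sub-Gaussian with variance proxies $n$ and $m$. Now
$$m(\beta+n\beta^2)\le600s\lambda^2+3600\nu\lambda^4\le600a^2+3600a^4 .$$
For small $a$, the two laws of the view are thus within total variation distance $0.1$.

The matrix $P^0$ has second eigenvalue zero. Write $P^\sigma=xx^T+yy^T$ with $x=\sqrt{p_0}\mathbf 1$ and $y=\sqrt{p\lambda}\sigma$. Since $|T|\le n/2$, the Gram matrix of $x,y$ has determinant at least $\|x\|^2\|y\|^2/2$. Its trace is at most $2\|x\|^2$. Hence $\lambda_2(P^\sigma)\ge\|y\|^2/4\ge\lambda d/10$. For any estimator, the probabilities of an error of at least $\lambda d/20$ under the null and under the mixture sum to at least $0.9$. This proves Theorem 1(b).

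One sign class of $\sigma$ has at least $n/5$ nodes, so $\delta_\square(P^\sigma/p,P^0/p)\ge\lambda/25$. If $\nu$ is bounded along a subsequence, then $\lambda$ is bounded below there. For each $o\notin T$, the two probabilities of an error of at least $\lambda/50$ sum to at least $0.9$. At least half of the nodes lie outside $T$. Averaging over $o$ and $\sigma$ shows that some matrix has average error probability at least $0.9/4>1/5$. This proves Theorem 2(b). $\square$

### S6. Proofs of Theorem 3 and Corollary 2

**Sufficiency.** Suppose that $ns^D\to\infty$. Then $\nu^2=ns^3\to\infty$, and
$$\rho:=\eta+(n\min\{1,s\}^D)^{-1/2}\to0 .$$

*Step 1: splitting the nodes.* Assign the nodes $1,\dots,n$ to $T_1$ or $T_2$ by independent fair coins. Both sets have at least $n/3$ nodes with probability tending to one. In this proof, define $R$ and $G$ from $S_1=S\cap T_1$ in place of $S$.

The set $S_1$ has independent inclusion probabilities in $[\kappa p/2,p]$. So Lemmas 1 and 4 apply to it and to the full matrix $M$, with $\kappa/2$ in place of $\kappa$. Next apply Lemma 3, conditionally on $T_1$, to the network induced on $T_1\cup\{o\}$. After rescaling, this gives $\widehat G$ with $\|\widehat G-G\|\le C\eta$ with probability tending to one. This estimator uses no edge touching $T_2$. We condition on the split and on the edges inside $T_1\cup\{o\}$, and assume that these events hold.

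Let $\alpha_y=P_{S_1y}/(p\sqrt d)$. Its entries are at most $d^{-1/2}$, and $\|\alpha_y\|^2\le2$. For $\tau\ge C\eta$ with $C$ large, define
$$W^\tau_{yz}=\alpha_y^T\widehat G_\tau^{+}\alpha_z .$$
Then $W^\tau=n(RM)^T\widehat G_\tau^{+}RM$. Lemma 4 and $\|G\|_F\le2$ give
$$\|W^\tau-W\|\le C\tau n,\qquad\max_{y,z}|W_{yz}^\tau|\le2/\tau,\qquad\operatorname{rank}(\widehat G_\tau^{+})\le C\tau^{-2}. \tag{S11}$$

*Step 2: a different scale for each edge.* Number the edges of $F$ as $u_jv_j$ for $j=1,\dots,e$. Put $\gamma=\rho^{2^{-e-5}}$ and $\tau_j=\gamma^{2^j}$. The smallest of these is $\tau_e=\rho^{1/32}\gg\eta$. Define
$$t^*=|T_2|^{-|V(F)|}\sum_{\varphi:V(F)\to T_2}\ \prod_{j=1}^eW^{\tau_j}_{\varphi(u_j)\varphi(v_j)} .$$

Start from $t(F,W_{T_2T_2})$ and replace $W$ by $W^{\tau_j}$ on edge $j$, in the order $j=1,\dots,e$. At step $j$, fix the images of all vertices except $u_j,v_j$. Since $F$ is simple, the factors from the other edges form a function of $\varphi(u_j)$ times a function of $\varphi(v_j)$. The product of their supremum norms is at most $\prod_{i<j}(2/\tau_i)$. By (S11), the change at this step is at most
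$$C\tau_j\prod_{i<j}\tau_i^{-1}=C\gamma^2 .$$
Moreover $t(F,W_{T_2T_2})-t(F,W)\to0$ in probability over the split. Indeed, with $v=|V(F)|$, the unnormalized sum over maps into $T_2$ has mean $(n/2)^v\{t(F,W)+O(1/n)\}$ and variance $O(n^{2v-1})$. It therefore suffices to estimate $t^*$.

*Step 3: estimating moments.* Write the spectral decompositions $\widehat G^{+}_{\tau_j}=\sum_a c_{ja}x_{ja}x_{ja}^T$, with unit vectors $x_{ja}$. Expanding the products gives
$$t^*=\sum_{a_1,\dots,a_e}\ \prod_{j=1}^ec_{ja_j}\prod_{v\in V(F)}\psi\big(x_{ja_j}:v\in\{u_j,v_j\}\big), \tag{S12}$$
where
$$\psi(x_1,\dots,x_k)=\frac1{|T_2|}\sum_{y\in T_2}\prod_{l=1}^kx_l^T\alpha_y .$$
Only orders $k\le\Delta$ occur, and $|\psi|\le C$. Our estimator $\widehat t$ is (S12) with $\psi$ replaced by
$$\widehat\psi(x_1,\dots,x_k)=\frac1{|T_2|(p\sqrt d)^k}\sum_{y\in T_2}\ \sum_{\substack{i_1,\dots,i_k\in S_1\\ \text{distinct}}}\ \prod_{l=1}^kx_l(i_l)A_{i_ly}.$$
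Both quantities equal one when $k=0$. All edges in $\widehat\psi$ belong to the view.

The conditional mean of $\widehat\psi$ differs from $\psi$ only by the terms with a repeated index. Their total is $O(1/d)$, since $\sum_i|x_l(i)x_{l'}(i)|\alpha_y(i)^2\le1/d$.

For the variance, fix $y$ and expand each $A_{iy}$ as $P_{iy}+(A_{iy}-P_{iy})$. Consider the part with centered factors in $r\ge1$ specified positions. Summation over each other position contributes at most $p\sqrt{2d}$ to the modulus of a coefficient. Products of centered factors over different index sets are orthogonal. This part therefore has variance at most $r!\,p^r(2p^2d)^{k-r}$, which becomes $Cs^{-r}$ after division by $(p^2d)^k$. Different nodes $y$ are independent, so
$$\mathbb E(\widehat\psi-\psi)^2\le\frac C{d^2}+\frac Cn\sum_{r=1}^ks^{-r}\le C\rho^2 .$$

By (S11), the sum (S12) has at most $C\prod_j\tau_j^{-2}\le C\rho^{-1/8}$ terms. Each coefficient has modulus at most $\prod_j\tau_j^{-1}\le\rho^{-1/16}$. By Chebyshev's inequality and a union bound, all the errors $|\widehat\psi-\psi|$ are at most $\rho^{1/2}$ with probability at least $1-C\rho^{7/8}$. On that event $|\widehat t-t^*|\le C\rho^{5/16}\to0$. All bounds are uniform in $(\mathcal P,o)$.

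**Necessity.** Suppose that $ns^D$ is bounded along a subsequence. On it, $s\to0$ and $p\to0$. Let $\mu$ be uniform on $D+1$ distinct points of $[0.9,1]$. Let $\mu'$ be a probability measure on the same points, close to $\mu$, and let $b\in[0.9,1]$.

Define the model $(b,\mu')$ as follows. Each node is independently a friend of $o$ with probability $p_0=3p/4$. It receives a mark $x_i$, drawn from $\mu$ if it is a friend and from $\mu'$ otherwise. The other edges have probabilities $P_{ij}=pbx_ix_j$. Given all marks, the edges at $o$ are independent with probabilities
$$\frac{p_0\mu(x_i)}{p_0\mu(x_i)+(1-p_0)\mu'(x_i)}\in[p/2,p].$$
With $\mathcal P_{oo}=p$, the model is thus a mixture of matrices satisfying Assumptions 1 and 2. Since $p_0\to0$, the law of large numbers gives
$$t(F,W)\to b^{e}\prod_{v\in V(F)}\int x^{\deg v}\,d\mu'\quad\text{in probability.} \tag{S13}$$

We compare $(1,\mu)$ with a fixed pair $(b,\mu')$ satisfying
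$$b^k\int x^k\,d\mu'=\int x^k\,d\mu,\qquad0\le k<D. \tag{S14}$$
The Vandermonde matrix of the support is invertible, so the moments of $\mu'$ of orders $1,\dots,D$ can be prescribed freely near those of $\mu$.

- If $\Delta\ge3$, take $b=1$ and make the $D$th moment of $\mu'$ slightly larger than that of $\mu$. The limit (S13) increases, since $F$ has a vertex of degree $D$.
- If $\Delta\le2$, take $b$ slightly below one. By (S14), the limit (S13) is multiplied by $b^{-e}$.

In both cases the two limits differ. We now couple the two views. Use the same set $S$ and the same marks on $S$, and suppose that $m\le2d$, which has probability at least $1/2$.

A stranger with mark $x$ has neighbor set $I\subset S$ with probability
$$\prod_{i\in I}(px_iz)\prod_{i\in S\setminus I}(1-px_iz),\qquad z=bx\le1 .$$
Summed over $I$, the moduli of the coefficients of $z^k$ are at most $\binom mk(2p)^k\le(4s)^k/k!$. By (S14), the terms with $k<D$ have the same expectation in both models. The two laws of a column of $B_{12}$ are therefore within total variation distance $Cs^D$. The columns are independent, so they can all be made to agree with probability at least $(1-Cs^D)^n$, which is bounded away from zero.

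Given the marks on $S$, the block $B_{11}$ is independent of $B_{12}$. If $\Delta\ge3$, it has the same law in both models. If $\Delta\le2$, then $\nu^2=ns^3$ is bounded, and the two copies of $B_{11}$ can be made to agree with probability at least $(1-p)^{m^2}\ge\exp(-C\nu)$.

The views thus coincide with probability bounded away from zero, while the targets converge to different limits. A uniformly consistent estimator would be consistent under both mixtures, which is impossible. $\square$

**Proof of Corollary 2.** The stated condition is equivalent to $ns^D\to\infty$ for every $D\ge3$. Suppose it holds. By Theorem 3, there is a sequence $k_n\to\infty$ such that the densities of all graphs with at most $k_n$ vertices can be estimated with maximal error tending to zero in probability, uniformly. Choose a $[0,1]$-valued graphon that minimizes the maximal deviation from these estimates to within $1/n$. By (T4), its cut distance from $W$ tends to zero in probability, uniformly.

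Conversely, replace a uniformly consistent estimator of $W$ by a $[0,1]$-valued graphon that is nearest to it in cut distance to within $1/n$. This preserves consistency. By (T4), every $t(F,W)$ is then estimable by every eligible individual, and Theorem 3 gives the condition. $\square$

## References

Bhattacharjee, R., G. Dexter, P. Drineas, C. Musco, and A. Ray (2021). Sublinear time eigenvalue approximation via random sampling. *arXiv:2109.07647*.

Bickel, P. J., A. Chen, and E. Levina (2011). The method of moments and degree distributions for network models. *The Annals of Statistics 39*, 2280–2301.

Bickel, P. J. and P. Sarkar (2016). Hypothesis testing for automated community detection in networks. *Journal of the Royal Statistical Society, Series B 78*, 253–273.

Cai, C., G. Li, Y. Chi, H. V. Poor, and Y. Chen (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *The Annals of Statistics 49*, 944–967.

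Chan, G. M. A. and T. Li (2023). Fitting low-rank models on egocentrically sampled partial networks. *arXiv:2303.11230*.

Chiu, J. and L. Demanet (2013). Sublinear randomized algorithms for skeleton decompositions. *SIAM Journal on Matrix Analysis and Applications 34*, 1361–1383.

Feld, S. L. (1991). Why your friends have more friends than you do. *American Journal of Sociology 96*, 1464–1477.

Florescu, L. and W. Perkins (2016). Spectral thresholds in the bipartite stochastic block model. In *Conference on Learning Theory*.

Goreinov, S. A., E. E. Tyrtyshnikov, and N. L. Zamarashkin (1997). A theory of pseudoskeleton approximations. *Linear Algebra and its Applications 261*, 1–21.

Han, X., Y. X. R. Wang, Q. Yang, and X. Tong (2024). Individual-centered partial information in social networks. *Journal of Machine Learning Research 25*(230), 1–60. Preprint version: *arXiv:2010.00729*.

Hua, Y. and T. K. Sarkar (1990). Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Transactions on Acoustics, Speech, and Signal Processing 38*, 814–824.

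Klopp, O. and N. Verzelen (2019). Optimal graphon estimation in cut distance. *Probability Theory and Related Fields 174*, 1033–1090.

Klusowski, J. M. and Y. Wu (2018). Counting motifs with graph sampling. In *Conference on Learning Theory*.

Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms 51*, 538–561.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *The Annals of Statistics 44*, 401–424.

Li, T., Y.-J. Wu, E. Levina, and J. Zhu (2023). Link prediction for egocentrically sampled networks. *Journal of Computational and Graphical Statistics*.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Nakatsukasa, Y. and T. Park (2023). Randomized low-rank approximation for symmetric indefinite matrices. *arXiv:2212.01127*.

Salganik, M. J. and D. D. Heckathorn (2004). Sampling and estimation in hidden populations using respondent-driven sampling. *Sociological Methodology 34*, 193–240.

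Sun, G. and W. Zhang (2026). Flexible imputation of incomplete network data. *arXiv:2604.03171*.

Szegedy, B. (2011). Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics 32*, 1156–1167.

Tropp, J. A. (2008). Norms of random submatrices and sparse approximation. *Comptes Rendus Mathématique 346*, 1271–1274.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory 62*, 3702–3720.

Zhu, X., X. Han, and Q. Yang (in press). Inference of community numbers in partial networks. *Statistica Sinica*. doi:10.5705/ss.202024.0305.
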